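\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{V-cycle optimal convergence for $U(1)$ and $SU(2)$\\ lattice Laplacians with arbitrary gauge fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete Laplacian on a periodic $d$-dimensional grid, with an arbitrary phase on every edge and an arbitrary nonnegative potential. The phases may be signs, elements of $U(1)$, or elements of $SU(2)$. For $U(1)$ phases and no potential, the local symbol has a second order zero whose location changes freely from site to site. When the grid size is a power of two we construct, deterministically and in linear time, a dyadic hierarchy of $(2d+1)$-point matrices of the same class. Its V-cycle, with one damped Jacobi step before and after the coarse correction, contracts the energy norm by a factor smaller than one that depends only on $d$. The result extends to reflecting (DCT-III) boundary conditions. It also gives a linear time solver for banded Hermitian diagonally dominant grid matrices whose nearest neighbour entries are comparable to the largest off-diagonal entry. The constants obtained are very large.
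\end{abstract}

\section{Introduction}\label{sec:intro}

Multigrid methods for structured matrices rely on a class of matrices that is preserved by coarsening. A matrix in a trigonometric algebra is described by its symbol, the projector is chosen from the zeros of the symbol, and a zero at $x^0$ moves to $2x^0$ on the next grid. In this way V-cycle optimality was proved for the circulant, $\tau$ and Hartley algebras in \cite{ADS,AD}. Tablino Possio \cite{TP} proved it for DCT-III matrices whose symbol vanishes only at $0$ or only at $\pi$, and left the general location of the zeros for future work. Later papers treat other reduction factors \cite{DSS,CDRT} and block symbols \cite{BDFF}. In all these results the location of the zero is the same throughout the grid.

Here we let a second order zero have a different location at every site, with no regularity at all. The matrices are defined by the quadratic form
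\begin{equation}\label{eq:intro}
\sum_{x}\sum_{j=1}^d\bigl|u(x)-e^{-\mathrm{i}\theta_j(x)}u(x+e_j)\bigr|^2+\sum_x V(x)|u(x)|^2,\qquad V\ge0 .
\end{equation}
For $V=0$ and constant $\theta$ the symbol is $\sum_j(2-2\cos(\omega_j-\theta_j))$, which vanishes at $\omega=\theta$. For $V=0$, $\theta=0$ and free boundary we obtain the basic DCT-III matrix. For general $\theta$ there is no symbol, and \eqref{eq:intro} is known as a \emph{gauge}, \emph{magnetic} or \emph{connection} Laplacian.

Multigrid methods for such operators have long been studied in lattice field theory; see \cite{Br,Ka} for parallel transported and ground state projection multigrid, and \cite{BFKMZ} for adaptive algebraic methods. We know of no V-cycle bound for these methods that holds for every field and every number of levels. The closest rigorous result is due to Kyng, Lee, Peng, Sachdeva and Spielman \cite{KLPSS}. For connection Laplacians on arbitrary graphs, with unitary blocks of any fixed size, they give nearly linear time solvers and prove that approximate inverses of linear size exist. Our class is narrower. For it we obtain linear time including the setup, a deterministic algorithm, and a standard V-cycle on the dyadic grids.

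We use the notion of optimality of \cite{TP}, required uniformly over a class of matrices.

\begin{defn}\label{def:opt}
An iterative method is \emph{optimal} for a class of sparse matrices on grids with $N$ sites if one iteration costs $O(N)$ operations and a fixed error reduction needs $O(1)$ iterations, with constants common to the whole class.
\end{defn}

For phases in $\{\pm1\}$, $U(1)$ or $SU(2)$, and periodic grids whose side is a power of two, we construct a hierarchy such that
\begin{itemize}
\item each coarse matrix is again a multiple of a nearest neighbour gauge Laplacian with a nonnegative potential;
\item each prolongation has the sparsity of multilinear interpolation, and the whole hierarchy is formed in $O(N)$ operations;
\item the V-cycle has a convergence factor bounded away from one in terms of $d$ alone.
\end{itemize}
This is Theorem \ref{thm:main}. The potential may be infinite, so Dirichlet conditions on an arbitrary set of sites are included.

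The literal extension of the rule $x^0\mapsto2x^0$ multiplies the phases along each coarse edge. A single phase $-1$ on a coarse grid line then survives on all levels, although the constant vector has energy only $4$. We average over parallel paths instead, an idea that we take from Ba{\l}aban's renormalization of gauge fields \cite{Ba}. What the averaged phases fail to represent is added to the coarse potential. The main difficulty is to show that these additions do not accumulate over the levels, even where the field is large. We do this with an explicit convex function of the phases (Lemma \ref{lem:bellman}).

In \S\ref{sec:mg} we recall the V-cycle and a convergence criterion. The hierarchy is defined in \S\ref{sec:hier} and analyzed in \S\ref{sec:conv}. DCT-III boundary conditions and banded matrices are treated in \S\ref{sec:dct}. Costs and limitations are discussed in \S\ref{sec:cost}.

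\section{Multi-grid methods}\label{sec:mg}

Let $A_0,\dots,A_J$ be self-adjoint nonnegative operators on real Euclidean spaces, level $0$ being the finest. Let $D_s$ be positive definite and let $P_s$ map level $s+1$ to level $s$. We write $\|v\|_X^2=\langle v,Xv\rangle$ and assume
\begin{equation}\label{eq:var}
A_s\le D_s,\qquad P_s^*A_sP_s\le A_{s+1},\qquad 0\le s<J .
\end{equation}
For a consistent system $A_sx=b$ the V-cycle is the following procedure, where $A_J^+$ is the pseudo-inverse.
\[
\begin{array}{ll}
\multicolumn{2}{c}{x\leftarrow\mathcal{MGM}(s,x,b)}\\ \hline
\text{if } s=J: & x\leftarrow A_J^+b\\
\text{otherwise:} & x\leftarrow x+D_s^{-1}(b-A_sx)\\
& x\leftarrow x+P_s\,\mathcal{MGM}\bigl(s+1,0,P_s^*(b-A_sx)\bigr)\\
& x\leftarrow x+D_s^{-1}(b-A_sx)
\end{array}
\]
Put $B_sb=\mathcal{MGM}(s,0,b)$. The iteration matrix is $MGM_0=I-B_0A_0$. The next criterion is a variant of the subspace correction estimates of \cite{BPWX,XZ}. We include the proof because \eqref{eq:var} is weaker than the Galerkin condition.

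\begin{lem}\label{lem:mg}
Assume \eqref{eq:var}. Suppose that for every $u$ there are vectors $v_0=u,v_1,\dots,v_J$ with
\begin{equation}\label{eq:crit}
\|v_J\|_{A_J}^2+\sum_{s<J}\Bigl(\|A_sv_s\|_{D_s^{-1}}+\|v_s-P_sv_{s+1}\|_{D_s}\Bigr)^2\le C_0\|u\|_{A_0}^2 .
\end{equation}
Then $C_0^{-1}\|u\|_{A_0}^2\le\langle A_0u,B_0A_0u\rangle\le\|u\|_{A_0}^2$ for every $u$, and $\|MGM_0\|_{A_0}\le1-1/C_0$.
\end{lem}

\begin{proof}
Let $K_s=I-D_s^{-1}A_s$. Then
\[
B_s=2D_s^{-1}-D_s^{-1}A_sD_s^{-1}+K_sP_sB_{s+1}P_s^*K_s^* .
\]
Put $r_0=A_0u$, $r_{s+1}=P_s^*K_s^*r_s$ and
$\Delta_s=\langle r_s,(2D_s^{-1}-D_s^{-1}A_sD_s^{-1})r_s\rangle\ge\|r_s\|^2_{D_s^{-1}}$. Then
\[
\langle r_0,B_0r_0\rangle=\sum_{s<J}\Delta_s+\|r_J\|_{A_J^+}^2 .
\]
On the range of $A_s$, the norm $\|\cdot\|_{A_s^+}$ is dual to $\|\cdot\|_{A_s}$. By \eqref{eq:var} and induction, $r_s$ lies in that range and
\[
\|r_{s+1}\|_{A_{s+1}^+}^2\le\|K_s^*r_s\|_{A_s^+}^2=\|r_s\|_{A_s^+}^2-\Delta_s .
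\]
Summation gives the upper bound. For the lower bound,
\[
\|u\|_{A_0}^2=\langle r_0,v_0\rangle=\langle r_J,v_J\rangle+\sum_{s<J}\bigl\langle r_s,\,D_s^{-1}A_sv_s+K_s(v_s-P_sv_{s+1})\bigr\rangle .
\]
Since $\|K_s\|_{D_s}\le1$, the Cauchy--Schwarz inequality and \eqref{eq:crit} give $\|u\|_{A_0}^4\le C_0\|u\|_{A_0}^2\langle r_0,B_0r_0\rangle$. The last claim follows because $B_0$ is self-adjoint.
\end{proof}

\section{A multi-grid method for gauge Laplacians}\label{sec:hier}

Let $\F$ be the real numbers, the complex numbers or the quaternions. Its elements of modulus one form the group $\{\pm1\}$, $U(1)$ or $SU(2)$. We use the inner product $\re\sum_x\overline{u(x)}v(x)$.

Let $2^J$ divide $m$, and put $h_s=2^s$ and $\Lambda_s=h_s\Z^d$. All functions on $\Lambda_s$ have period $m$ in each variable, global sums run over one period, and distances are measured in the maximum norm. We write $y\sim x$ for the $2d$ neighbours $x\pm h_se_i$ of $x$. On level $s$ we set
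\[
\partial_ib(x)=b(x+h_se_i)-b(x),\qquad Lb(x)=\sum_{y\sim x}\bigl(b(x)-b(y)\bigr).
\]
A \emph{gauge field} assigns to neighbours $x\sim y$ a \emph{link} $U_{xy}\in\F$, with $|U_{xy}|=1$ and $U_{yx}=\overline{U_{xy}}$. For a potential $V\ge0$ define $H(U,V)$ by
\[
\langle u,H(U,V)u\rangle=\sum_{x,i}|u(x)-U_{x,x+h_se_i}u(x+h_se_i)|^2+\sum_xV(x)|u(x)|^2 .
\]
The data are a gauge field $U^0$ and a potential $V_0$ on $\Lambda_0$. We allow $V_0(x)=\infty$. Such a site carries no unknown: vectors vanish there, and its potential term is read as zero. We shall define $U^s$ and $V_s$ on $\Lambda_s$ and take
\begin{equation}\label{eq:AD}
A_s=h_s^{d-2}H(U^s,V_s),\qquad D_s=h_s^{d-2}\operatorname{diag}(4d+V_s).
\end{equation}
Clearly $A_s\le D_s$.

For $k\in\Lambda_t$ let $w^t_k(x)=\prod_i\max\{0,1-|x_i-k_i|/h_t\}$. For $p\le t$, the symbol $\E^{p,t}_{z|k}$ denotes the average over $z\in\Lambda_p$ with the probability weights $(h_p/h_t)^dw^t_k(z)$. The refinement equation of the hat function gives
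\begin{equation}\label{eq:refine}
\E^{p,t}_{z|k}=\E^{s,t}_{y|k}\,\E^{p,s}_{z|y},\qquad p\le s\le t .
\end{equation}
For two sites of the same level, $[x,y]$ is the path from $x$ to $y$ that adjusts the coordinates monotonically in the order $1,\dots,d$. The ordered product of the links along it is $U[x,y]$.

\begin{defn}[Blocking]\label{def:block}
Let $p\le t$ and let $U$ be a gauge field on $\Lambda_p$. For $k\in\Lambda_t$ let $z_k$ be the lexicographically first minimizer, among the $z\in\Lambda_p$ with $w_k^t(z)>0$, of
\begin{equation}\label{eq:base}
\E^{p,t}_{x|k}\E^{p,t}_{y|k}\bigl|U[x,z]-U[x,y]U[y,z]\bigr| ,
\end{equation}
and put $\xi^{p,t}_k(x)=U[x,z_k]$. The \emph{blocking} of $U$ to level $t$ has, for $k'=k+h_te_i$, the links
\begin{equation}\label{eq:link}
U^t_{kk'}=\sgn\E^{p,t}_{z|k}\Bigl(\overline{\xi^{p,t}_k(z)}\;U[z,z+h_te_i]\;\xi^{p,t}_{k'}(z+h_te_i)\Bigr),
\end{equation}
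where $\sgn Z=Z/|Z|$ and $\sgn0=1$. For $t=p$ we have $\xi^{p,p}_k(k)=1$, and the blocking is $U$ itself.
\end{defn}

Let $\ell=\ell(d)$ be the least integer such that
\begin{equation}\label{eq:g}
g:=2^\ell\ge2^{25}(d\,5^d)^3 .
\end{equation}
We call the levels divisible by $\ell$ \emph{base levels}, and $p(s)$ is the largest base level not exceeding $s$.

\begin{defn}[The hierarchy]\label{def:hier}
Let $s<J$ and $p=p(s)$.

\emph{Links.} $U^{s+1}$ is the blocking of $U^p$ to level $s+1$. Thus $U^s$ and $U^{s+1}$ are both blockings of $U^p$.

\emph{Prolongation.} Put $\chi_s=4d/(4d+V_s)$ and $\kappa_s=1-\chi_s$. For $k\in\Lambda_{s+1}$ and $x\in\Lambda_s$ with $w_k^{s+1}(x)>0$ let
\[
\Gamma_k(x)=\E^{s,s+1}_{y|k}\E^{p,s}_{z|y}\Bigl(U^s[x,y]\;\overline{\xi^{p,s}_y(z)}\;\xi_k^{p,s+1}(z)\Bigr),
\]
and set
\[
(P_sc)(x)=\chi_s(x)\sum_kw^{s+1}_k(x)\,\Gamma_k(x)\,c(k).
\]

\emph{Potential.} Fix a coarse edge $k$, $k'=k+h_{s+1}e_i$. Consider the sites $x^0\in\Lambda_s$ with $x^0_i=k_i$ and $w_k^{s+1}(x^0)>0$. Put $x^l=x^0+lh_se_i$, $U_l=U^s_{x^lx^{l+1}}$ and
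\begin{align*}
\alpha_0&=2\Gamma_k(x^0)-U_0\Gamma_k(x^1), & \beta_0&=U_0\Gamma_{k'}(x^1),\\
\alpha_1&=\Gamma_k(x^1), & \beta_1&=2U_1\Gamma_{k'}(x^2)-\Gamma_{k'}(x^1).
\end{align*}
Let $\Av$ be the average over $x^0$ and $l\in\{0,1\}$ with the probability weights $2^{-d}w_k^{s+1}(x^0)$. Define
\begin{align*}
\mu_i(k)&=\bigl|\Av|\alpha_l|^2-1\bigr|+\bigl|\Av|\beta_l|^2-1\bigr|+\bigl|\Av\overline{\alpha_l}\beta_l-U^{s+1}_{kk'}\bigr|,\\
W_s&=4d\,\chi_s\kappa_s+\chi_sL\chi_s,\\
V_{s+1}(k)&=4\,\E^{s,s+1}_{x|k}W_s(x)+\sum_i\bigl(\mu_i(k)+\mu_i(k-h_{s+1}e_i)\bigr).
\end{align*}
\end{defn}

\begin{prop}\label{prop:var}
The potentials $V_{s+1}$ are finite and nonnegative, and $P_s^*A_sP_s\le A_{s+1}$.
\end{prop}

\begin{proof}
We omit the index $s$. Since $L\chi=-L\kappa\ge-2d\kappa$, we have $W\ge0$. This gives the first claim.

Let $u(x)=\sum_kw^{s+1}_k(x)\Gamma_k(x)c(k)$, so that $Pc=\chi u$. Expanding the squares and using $\chi^2V=4d\chi\kappa$ gives the ground state identity
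\[
\langle\chi u,H(U,V)\chi u\rangle=\sum_{\text{edges }xy}\chi(x)\chi(y)|u(x)-U_{xy}u(y)|^2+\sum_xW(x)|u(x)|^2 .
\]
By convexity and $|\Gamma_k|\le1$, the last sum is at most $2^d\sum_k|c(k)|^2\,\E^{s,s+1}_{x|k}W(x)$.

In the first sum we use $\chi\le1$. Each edge in direction $i$ is of the form $x^lx^{l+1}$ with $x^0_i\in h_{s+1}\Z$ and $l\in\{0,1\}$, and
\[
u(x^l)-U_lu(x^{l+1})=\frac12\sum_{k:\,k_i=x^0_i}w_k^{s+1}(x^0)\bigl(\alpha_lc(k)-\beta_lc(k')\bigr).
\]
The weights $w_k^{s+1}(x^0)$ sum to one. By convexity the first sum is therefore at most
$2^{d-2}\sum_{k,i}\Av|\alpha_lc(k)-\beta_lc(k')|^2$. Finally, expanding both squares,
\[
\Av|\alpha_lc(k)-\beta_lc(k')|^2\le|c(k)-U^{s+1}_{kk'}c(k')|^2+\mu_i(k)\bigl(|c(k)|^2+|c(k')|^2\bigr).
\]
Hence $P^*H(U^s,V_s)P\le2^{d-2}H(U^{s+1},V_{s+1})$.
\end{proof}

\begin{rem}
If $V_0=0$ and the links in direction $j$ all equal $e^{-\mathrm{i}\theta_j}$, then $V_s=0$ and the links of level $s$ are $e^{-\mathrm{i}2^s\theta_j}$. The construction then reproduces the usual doubling of the zero of the symbol.
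\end{rem}

\section{V-cycle optimal convergence}\label{sec:conv}

We now verify \eqref{eq:crit}. The symbols $\lesssim$ and $O(\cdot)$, and the constants $c,C>0$, depend only on $d$. In particular they may depend on $g$.

\subsection{The coarse gauge fields}

A \emph{change of gauge} is a substitution $u(x)=\gamma^s_x\tilde u(x)$, with $|\gamma_x^s|=1$, made independently on each level. It replaces
\[
U^s_{xy}\ \text{ by }\ \overline{\gamma^s_x}U^s_{xy}\gamma^s_y,\qquad
\xi^{p,t}_k(z)\ \text{ by }\ \overline{\gamma^p_z}\xi_k^{p,t}(z)\gamma^t_k,\qquad
\Gamma_k(x)\ \text{ by }\ \overline{\gamma^s_x}\Gamma_k(x)\gamma_k^{s+1}.
\]
It leaves \eqref{eq:base}, $\mu_i$, $V_s$ and the norms in \eqref{eq:crit} unchanged. The formulas of \S\ref{sec:hier} remain true with two harmless modifications: $\xi^{p,t}_k(z)$ equals $U^p[z,z_k]$ times a unit factor on the right that is independent of $z$, and $\sgn0$ may be any element of modulus one.

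We call the gauge \emph{aligned} if $\E^{p,t}_{z|k}\xi^{p,t}_k(z)$ is real and nonnegative for every base level $p$, every level $t$ with $p<t\le p+\ell$, and every $k$. Whatever the gauge on a base level, the coarser levels can be aligned one after another.

Put $a^s_i(x)=U^s_{x,x+h_se_i}-1$. Since the links have modulus one,
\begin{equation}\label{eq:unit}
a+\overline a=-|a|^2,\qquad|a|\le2 .
\end{equation}
For a function $b_i(x)$ on the edges, $b[x,y]$ denotes its sum along $[x,y]$, with a minus sign on the edges traversed backwards.

\begin{lem}\label{lem:exp}
Let the gauge be aligned, let $p$ be a base level, $p\le t\le p+\ell$ and $k\in\Lambda_t$. Let $\cN(k)$ be the set of edges of $\Lambda_p$ with both ends within distance $2h_t$ of $k$, and let $M=\max_{\cN(k)}|a^p|$. Then
\begin{align}
|a^t_i(k)|&\le34\,(h_t/h_p)^{1-d}\sum_{\cN(k)}|a^p|,\label{eq:robust}\\
a^t_i(k)&=\E^{p,t}_{z|k}\,a^p[z,z+h_te_i]+O(M^2).\label{eq:lin}
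\end{align}
If $t=s+1>p$, then also
\begin{equation}\label{eq:lin2}
a_i^{s+1}(k)=\E^{s,s+1}_{y|k}a^s[y,y+h_{s+1}e_i]+O(M^2),\qquad
\Gamma_k(x)=1+\E^{s,s+1}_{y|k}a^s[x,y]+O(M^2).
\end{equation}
The second formula holds for $\Gamma_{k'}$, $k'=k+h_te_i$, with the same $M$.
\end{lem}

\begin{proof}
All the edges of $\Lambda_p$ that enter these quantities belong to $\cN(k)$. Write $\xi_k=\xi_k^{p,t}$, let $\E$ denote the averages at $k$, and put $b=(h_t/h_p)^{1-d}\sum_{\cN(k)}|a^p|$.

The random paths $[x,y]$ in \eqref{eq:base} and $[z,z+h_te_i]$ in \eqref{eq:link} use a given edge only if $d-1$ independent coordinates take prescribed values. This has probability at most $(h_t/h_p)^{1-d}$. So the mean of $|U^p[\cdot,\cdot]-1|$ over either family is at most $b$.

The minimum of \eqref{eq:base} is at most its average over $z$, which is at most $3b$. Hence $\E|\xi_k(x)-\xi_k(y)|\le4b$. It follows that $\E|\xi_k-\E\xi_k|\le4b$ and $1-|\E\xi_k|\le4b$. By alignment, $\E|\xi_k-1|\le8b$. The same holds at $k'$. The average $Z$ in \eqref{eq:link} therefore satisfies $|Z-1|\le17b$. Since $|\sgn Z-1|\le2|Z-1|$, we obtain \eqref{eq:robust}.

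By \eqref{eq:unit}, $U^p[x,y]=1+a^p[x,y]+O(M^2)$ and $\re a^p[x,y]=O(M^2)$. So $\xi_k$ has oscillation $O(M)$, and by alignment $\xi_k=1+O(M)$. Its mean is real and $\re\xi_k=1-|\xi_k-1|^2/2$, so
\begin{equation}\label{eq:xi}
\E\xi_k=1+O(M^2).
\end{equation}
Expanding the product in \eqref{eq:link} gives $Z=1+\E a^p[z,z+h_te_i]+O(M^2)$ and $|Z|=1+O(M^2)$. This proves \eqref{eq:lin}.

The first formula in \eqref{eq:lin2} follows from \eqref{eq:refine} and from \eqref{eq:lin} on the levels $s$ and $s+1$. For the second, expand the product defining $\Gamma_k$. By \eqref{eq:refine} and \eqref{eq:xi}, the first order terms of both factors $\xi$ have mean $O(M^2)$.
\end{proof}

For $x\in\Lambda_s$ let $Q_s(x)$ be the set of sites of $\Lambda_s$ within distance $8gh_s$ of $x$. For a function $b$ on $\Lambda_s$, possibly carrying indices, let $b^*(x)$ be the maximum of $|b|$ over $Q_s(x)$ and over the indices. On a base level $p$ put
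\[
M_p=(a^p)^*,\qquad S_p=(\partial a^p)^*+M_p^2 .
\]
The potential added by the construction is quadratic in $S_p$.

\begin{lem}\label{lem:mu}
For $k\in\Lambda_{s+1}$ and $p=p(s)$ we have $\mu_i(k)\lesssim S_p(k)^2$, in any gauge.
\end{lem}

\begin{proof}
Consider the elementary squares of $\Lambda_p$ in the cube of radius $2h_{s+1}$ about $k$. For each, take the difference between the products of the links along the two paths from its lowest to its highest corner. Let $f$ be the largest modulus of these differences, with $f=0$ if $d=1$. Expanding the products shows $f\le2S_p(k)$.

Both $f$ and $\mu_i(k)$ are gauge invariant and depend only on the links in the cube. We may therefore assume, by a local change of gauge, that $U^p[k,x]=1$ throughout the cube and that the coarser levels are aligned. Each edge $xy$ closes, with $[k,x]$ and $[k,y]$, a loop that is contracted across $O(1)$ elementary squares. Hence $M\lesssim f$ in Lemma \ref{lem:exp}.

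We calculate modulo $O(f^2)$, writing $\equiv$. Put $\zeta_k(x)=\E^{s,s+1}_{y|k}a^s[x,y]$ and $a_l=a^s_i(x^l)$. By \eqref{eq:lin2},
\begin{align*}
\alpha_0-1&\equiv2\zeta_k(x^0)-\zeta_k(x^1)-a_0,&\beta_0-1&\equiv\zeta_{k'}(x^1)+a_0,\\
\alpha_1-1&\equiv\zeta_k(x^1),&\beta_1-1&\equiv2\zeta_{k'}(x^2)-\zeta_{k'}(x^1)+2a_1 .
\end{align*}
These expressions are $O(f)$, and their real parts are $O(f^2)$ by \eqref{eq:unit}. Thus $|\alpha_l|^2\equiv|\beta_l|^2\equiv1$ and
\begin{equation}\label{eq:ab}
\Av\overline{\alpha_l}\beta_l-1\equiv\Av(\beta_l-\alpha_l)\equiv\Av\bigl(-\zeta_k(x^0)+a^s[x^0,x^2]+\zeta_{k'}(x^2)\bigr).
\end{equation}

Split the path $[x^0,y]$ in $\Av\zeta_k(x^0)$ into its $d$ straight segments. For $j\ne i$ the coordinates $x^0_j$ and $y_j$ are independent, identically distributed, and independent of all other coordinates. Exchanging them reverses the segment in direction $j$, so that segment contributes zero on average. The segment in direction $i$ has a transverse position distributed like that of $x^0$. Therefore
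\[
\Av\zeta_k(x^0)=\Av\E_n\,a^s[x^0,x^0+ne_i],
\]
where $n$ takes the values $-h_s,0,h_s$ with probabilities $\frac14,\frac12,\frac14$. The same holds for $k'$ and $x^2$. The right side of \eqref{eq:ab} is thus
\[
\Av\E_n\,a^s[x^0+ne_i,x^2+ne_i]=\E^{s,s+1}_{y|k}a^s[y,y+h_{s+1}e_i]\equiv U^{s+1}_{kk'}-1 .
\]
Hence $\mu_i(k)=O(f^2)$.
\end{proof}

We record the properties of the linear average in \eqref{eq:lin}. For $p<t\le p+\ell$, where $p$ need not be a base level, and an edge function $b$ on $\Lambda_p$, write
\[
(\Pi b)_i(k)=\frac{h_p}{h_t}\,\E^{p,t}_{z|k}b[z,z+h_te_i]=\sum_x\pi_i(k,x)\,b_i(x).
\]
The weights $\pi_i(k,\cdot)$ form a probability distribution, and $\sum_k\pi_i(k,x)=(h_p/h_t)^d$. Let $\Var_{k,i}(b)$ be the variance of $b_i$ for this distribution. For any $x$ and $j$ there is a $k$ such that $w_k^t$ is positive at both $x$ and $x+h_pe_j$. For that $k$, both sites have weight $\pi_i(k,\cdot)\ge c$, and so
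\begin{equation}\label{eq:variance}
|\partial_jb_i(x)|^2\lesssim\Var_{k,i}(b).
\end{equation}

If \eqref{eq:lin} were exact, $h_s^{d-2}\sum|a^s|^2$ would decrease with $s$ by Jensen's inequality. To absorb the nonlinear error we replace the square by
\[
\varphi(t)=\frac{t^2}{1+\sqrt{t/\tau}},\qquad\text{and put}\qquad\psi(t)=\varphi(t)-g^{-2}\varphi(gt)\ge0 .
\]
For small fields the gain $\psi$ has order $t^{5/2}$ and beats a cubic error. For large fields $\varphi$ grows only like $t^{3/2}$, and the crude bound \eqref{eq:robust} is sufficient.

\begin{lem}\label{lem:bellman}
There is $\tau=\tau(d)\in(0,1]$ with the following property. Let the gauge be aligned, let $p$ and $p+\ell$ be base levels, and let $k\in\Lambda_{p+\ell}$. With $\eta=(2d\,5^d)^{-1}$,
\begin{equation}\label{eq:bellman}
\varphi\bigl(|a^{p+\ell}_i(k)|\bigr)+c\Var_{k,i}(a^p)\le\sum_x\pi_i(k,x)\,\varphi\bigl(g|a^p_i(x)|\bigr)+\eta\,g^{2-d}\sum_{\cN(k)}\psi(|a^p|).
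\end{equation}
Moreover $t^2\lesssim\varphi(t)\le t^2$ and $t^{5/2}\lesssim\psi(t)\le t^2$ for $0\le t\le2$.
\end{lem}

\begin{proof}
With $r=\sqrt{t/\tau}$ and $g\ge4$, direct calculation gives
\[
\frac{\varphi'(t)}t=\frac{4+3r}{2(1+r)^2},\qquad
\varphi''(t)=\frac{8+9r+3r^2}{4(1+r)^3},\qquad
\frac{\psi(t)}{\varphi(t)}=\frac{(\sqrt g-1)r}{1+\sqrt g\,r}\ge\frac{\min\{1,r\}}3 .
\]
Once $\tau$ is fixed, the last assertion follows. Also, $Z\mapsto\varphi(|Z|)$ is strongly convex on the ball $|Z|\le2g$ of $\F$. Put $a'=a_i^{p+\ell}(k)$ and $a''=g(\Pi a^p)_i(k)$. By Jensen's inequality with its variance term, it suffices to prove
\begin{equation}\label{eq:goal}
\varphi(|a'|)-\varphi(|a''|)\le\eta\,g^{2-d}\sum_{\cN(k)}\psi(|a^p|).
\end{equation}
Let $M=\max_{\cN(k)}|a^p|$.

\emph{Small fields.} By \eqref{eq:lin}, $|a'|,|a''|\le CM$ and $|a'-a''|\le CM^2$. We have $t\varphi'(t)\le2\varphi(t)$, and $\varphi(\lambda t)\le\lambda^2\varphi(t)$ for $\lambda\ge1$. So the left side of \eqref{eq:goal} is at most $C'M\varphi(M)$, with $C'$ independent of $\tau$. For $M\le1$ and $\tau\le1$ this is at most $3C'\sqrt M\,\psi(M)$. Hence there is $\epsilon\in(0,1]$, independent of $\tau$, such that \eqref{eq:goal} holds whenever $M\le\epsilon$.

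\emph{Large fields.} The set $\cN(k)$ has at most $\nu=d\,5^dg^d$ edges. Fix $\tau=\epsilon\,\nu^{-2/3}$ and suppose $M>\epsilon$. The edges with $|a^p|<\tau$ contribute at most $\epsilon^{3/2}<M^{3/2}$ to $\sum_{\cN(k)}|a^p|^{3/2}$, hence at most half of it. For $t\ge\tau$ we have $\sqrt\tau\,t^{3/2}\le2\varphi(t)\le6\psi(t)$. Using $\varphi(t)\le\sqrt\tau\,t^{3/2}$, then \eqref{eq:robust} and H\"older's inequality, we find
\begin{align*}
\varphi(|a'|)&\le(34g^{1-d})^{3/2}\,\nu^{1/2}\sum_{\cN(k)}\sqrt\tau\,|a^p|^{3/2}\\
&\le12\cdot34^{3/2}(d\,5^d)^{1/2}g^{-1/2}\cdot g^{2-d}\sum_{\cN(k)}\psi(|a^p|).
\end{align*}
Since $24^2\cdot34^3<2^{25}$, condition \eqref{eq:g} makes the factor in front of $g^{2-d}$ at most $\eta$.
\end{proof}

\subsection{The approximation property}

Fix a vector $u$ on level $0$ and put $\cE=\|u\|_{A_0}^2$. Choose the gauge on level $0$ so that $u$ is real and nonnegative, and align the other levels. In this gauge we use the nonnegative functions
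\[
v_0=u,\qquad v_{s+1}(k)=\E^{s,s+1}_{x|k}v_s(x).
\]
By \eqref{eq:refine}, $v_t(k)=\E^{p,t}_{z|k}v_p(z)$ for $p\le t$.

For an edge $xy$ of level $0$, the triangle inequality gives the diamagnetic inequality $|u(x)-u(y)|\le|u(x)-U^0_{xy}u(y)|$. It then gives $|U^0_{xy}-1|\,u(x)\le2|u(x)-U^0_{xy}u(y)|$. Therefore
\begin{equation}\label{eq:start}
\sum|\partial v_0|^2+\sum|a^0|^2v_0^2+\sum V_0v_0^2\lesssim\cE .
\end{equation}
Here and below, a sum without limits runs over the sites of the relevant level and over all indices. Define
\[
q^s_i(x)=\frac{|\partial_iv_s(x)|^2}{\max\{v_s(x),v_s(x+h_se_i)\}},\qquad
\rho_s=v_s^*,\qquad R_s=(\partial\partial v_s)^*+(q^s)^*,
\]
with $0/0=0$. The bound on $q^s$ in the next proof is a discrete form of the inequalities of Glaeser \cite{Gl} and of Lions and Villani \cite{LV} for nonnegative functions.

\begin{lem}\label{lem:mod}
The following statements hold.
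\begin{enumerate}
\item[\rm(a)] $h_J^{d-2}\sum|\partial v_J|^2+\sum_{s\le J}h_s^{d-2}\sum R_s^2\lesssim\cE$.
\item[\rm(b)] Let $\rho=\rho_s(x)$ and $R=R_s(x)$. Inside $Q_s(x)$, the oscillation of $v_s$ is $O(\sqrt{\rho R})$, the second differences of $v_s^2$ are $O(\rho R)$, and $\rho\lesssim\min_{Q_s(x)}v_s+R$.
\item[\rm(c)] If $0\le b\lesssim1$ on $\Lambda_s$, then $\sum b^*\rho_s^2\lesssim\sum b\,v_s^2+\sum R_s^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Between consecutive levels $\partial v_{s+1}=2\Pi(\partial v_s)$, so
\[
2^{d-2}\sum|\partial v_{s+1}|^2+2^d\sum_{k,i}\Var_{k,i}(\partial v_s)=\sum|\partial v_s|^2 .
\]
Multiply by $h_s^{d-2}$, sum over $s$, and use \eqref{eq:variance} and \eqref{eq:start}. On level $J$, bound second differences by first differences. This proves (a) with $|\partial\partial v_s|$ in place of $R_s$.

To bound $q^s$, let $(v_n)$ be the restriction of $v_s$ to a grid line, and let $(\Delta_n)$ be its central second differences. Suppose $\delta=v_n-v_{n+1}>0$; the opposite sign is symmetric. Put $\mathcal M_n=\sup_{j\ge1}j^{-1}\sum_{l=1}^j|\Delta_{n+l}|$. For every $j\ge1$,
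\[
0\le v_{n+j}\le v_n-j\delta+j^2\mathcal M_n .
\]
Take $j=\lceil2v_n/\delta\rceil$, which is at most $3v_n/\delta$ because $\delta\le v_n$. This gives $\delta^2/v_n\le6\mathcal M_n$. The Hardy--Littlewood maximal inequality for periodic sequences, $\sum\mathcal M_n^2\lesssim\sum\Delta_n^2$, yields $\sum|q^s|^2\lesssim\sum|\partial\partial v_s|^2$. Since $Q_s(x)$ has $O(1)$ sites, (a) follows.

On each edge inside $Q_s(x)$ we have $|\partial v_s|^2\le\rho R$. This gives the first two claims of (b). It also gives $\rho\le\min v_s+C\sqrt{\rho R}$, and hence the third. For (c), let $y\in Q_s(x)$ be a site where $b^*(x)$ is attained. By (b), $b^*(x)\rho_s(x)^2\lesssim b(y)v_s(y)^2+R_s(x)^2$. Now sum over $x$.
\end{proof}

\begin{prop}\label{prop:field}
We have
\[
\sum_{\text{base levels }p\le J}h_p^{d-2}\sum S_p^2\rho_p^2\lesssim\cE ,
\]
and $h_p^{d-2}\sum M_p^2\rho_p^2\lesssim\cE$ for each base level $p\le J$.
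\end{prop}

\begin{proof}
Let $G_p=\sum_{x,i}\varphi(|a_i^p(x)|)\,v_p(x)^2$. Suppose $p+\ell\le J$, and omit the index $p$ from $a,v,M,S,\rho,R$.

Multiply \eqref{eq:bellman} by $g^{d-2}v_{p+\ell}(k)^2$. Each term on the right is attached to an edge starting at some site $x$, and has a coefficient $O(M(k)^2)$. In that term replace $v_{p+\ell}(k)^2$ by $v(x)^2$. By Lemma \ref{lem:mod}(b), the two differ by $O(\rho(k)^{3/2}R(k)^{1/2})$.

Now sum over $k$ and $i$. We have $\sum_k\pi_i(k,x)=g^{-d}$, and an edge belongs to at most $5^d$ sets $\cN(k)$. Since $g^{-2}\varphi(gt)+\frac12\psi(t)=\varphi(t)-\frac12\psi(t)$, we get
\begin{equation}\label{eq:lyap}
g^{d-2}G_{p+\ell}+c\sum_{k,i}\Var_{k,i}(a)\,v_{p+\ell}(k)^2+\frac12\sum\psi(|a|)\,v^2\le G_p+C\sum M^2\rho^{3/2}R^{1/2}.
\end{equation}
For every $\delta>0$, Young's inequality and $M\le2$ give
\[
M^2\rho^{3/2}R^{1/2}\le\delta M^{8/3}\rho^2+C_\delta R^2\le2\delta M^{5/2}\rho^2+C_\delta R^2 .
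\]
By Lemma \ref{lem:mod}(c),
\[
\sum M^{5/2}\rho^2\lesssim\sum\psi(|a|)\,v^2+\sum R^2 .
\]
So for small $\delta$ the last term of \eqref{eq:lyap} is at most $\frac14\sum\psi(|a|)v^2+C\sum R^2$. Next, \eqref{eq:variance} and Lemma \ref{lem:mod}(b),(c) give
\[
\sum\bigl((\partial a)^*\bigr)^2\rho^2\lesssim\sum|\partial a|^2v^2+\sum R^2\lesssim\sum_{k,i}\Var_{k,i}(a)\,v_{p+\ell}(k)^2+\sum R^2 .
\]
Since $S^2\lesssim((\partial a)^*)^2+M^{5/2}$, we conclude that
\[
g^{d-2}G_{p+\ell}+c\sum S_p^2\rho_p^2\le G_p+C\sum R_p^2 .
\]

Multiply by $h_p^{d-2}$ and sum over $p$. The terms $G$ telescope, because $h_{p+\ell}=gh_p$. By \eqref{eq:start} and Lemma \ref{lem:mod}(a), we obtain $h_p^{d-2}G_p\lesssim\cE$ on every base level, and the first claim apart from its last term. Lemma \ref{lem:mod}(c) gives $\sum M_p^2\rho_p^2\lesssim G_p+\sum R_p^2$, which proves the second claim. As $S_p\lesssim M_p+(\partial a^p)^*$ and $\sum|\partial a^p|^2v_p^2\lesssim\sum M_p^2\rho_p^2$, the same lemma also bounds the last term of the first claim.
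\end{proof}

For $s<J$ and $x\in\Lambda_s\subset\Lambda_{p(s)}$ put $\sigma_s(x)=R_s(x)+S_{p(s)}(x)\rho_{p(s)}(x)$. At most $\ell$ levels share a base level, so
\begin{equation}\label{eq:sigma}
\sum_{s<J}h_s^{d-2}\sum\sigma_s^2\lesssim\cE .
\end{equation}
We shall also use the average
\[
(Tb)(x)=\sum_kw_k^{s+1}(x)\,\E^{s,s+1}_{y|k}b(y),\qquad x\in\Lambda_s .
\]
Its weights form a probability distribution with mean $x$, supported within distance $2h_s$ of $x$. So $Tb(x)-b(x)$ is bounded by a constant times the second differences of $b$ near $x$.

\begin{prop}\label{prop:pot}
We have
\[
h_J^{d-2}\sum V_Jv_J^2+\sum_{s<J}h_s^{d-2}\sum V_s\kappa_sv_s^2\lesssim\cE .
\]
\end{prop}

\begin{proof}
Omit the index $s$. By Lemma \ref{lem:mu}, $\mu_i(k)\bigl(v_{s+1}(k)^2+v_{s+1}(k')^2\bigr)\lesssim\sigma(k)^2$. The definition of $V_{s+1}$, Jensen's inequality and Lemma \ref{lem:mod}(b) then give
\begin{align*}
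2^{d-2}\sum V_{s+1}v_{s+1}^2&\le\sum W\,T(v^2)+C\sum\sigma^2\\
&\le\sum Wv^2+C\sum\kappa^*\rho R+C\sum\sigma^2,
\end{align*}
where we used $0\le W\lesssim\kappa^*$.

We have $\chi L\chi=-L\kappa+\kappa L\kappa\le-L\kappa+2d\kappa^2$. Where $V$ is finite, $4d\kappa=\chi V$, and so
\[
4d\chi\kappa+2d\kappa^2=V-V\kappa(1+\chi/2)\le V-V\kappa .
\]
Where $V$ is infinite, $v=0$. Since $L$ is symmetric,
\[
\sum Wv^2\le\sum(V-V\kappa)v^2-\sum\kappa L(v^2)\le\sum(V-V\kappa)v^2+C\sum\kappa^*\rho R .
\]
Now $\kappa^2v^2\le V\kappa v^2$. By Young's inequality and Lemma \ref{lem:mod}(c) with $b=\kappa^2$, the two terms $C\sum\kappa^*\rho R$ together are at most $\frac12\sum V\kappa v^2+C\sum R^2$. Hence
\[
2^{d-2}\sum V_{s+1}v_{s+1}^2+\frac12\sum V_s\kappa_sv_s^2\le\sum V_sv_s^2+C\sum\sigma_s^2 .
\]
Multiply by $h_s^{d-2}$, sum over $s$, and use \eqref{eq:start} and \eqref{eq:sigma}.
\end{proof}

We can now prove the main result.

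\begin{thm}\label{thm:main}
For every $d\ge1$ there is $\delta_d>0$ with the following property. Let $2^J$ divide $m$. On the periodic grid $(\Z/m\Z)^d$, let $U^0$ be any gauge field with values in $\{\pm1\}$, $U(1)$ or $SU(2)$, and let $V_0$ be any potential with values in $[0,\infty]$. Then the V-cycle for $A_0=H(U^0,V_0)$ given by \eqref{eq:AD} and Definition \ref{def:hier} satisfies
\begin{equation}\label{eq:main}
\delta_d\|u\|^2_{A_0}\le\langle A_0u,B_0A_0u\rangle\le\|u\|^2_{A_0}\quad\text{for all }u,\qquad\|MGM_0\|_{A_0}\le1-\delta_d .
\end{equation}
For $m=2^J$ the method is optimal in the sense of Definition \ref{def:opt}, and the hierarchy is formed in $O(m^d)$ operations.
\end{thm}

\begin{proof}
The costs are counted in \S\ref{sec:cost}. By Proposition \ref{prop:var} and Lemma \ref{lem:mg}, it suffices to verify \eqref{eq:crit} for the functions $v_s$.

Fix $s<J$ and $x\in\Lambda_s$. With $p=p(s)$, write $M=M_p(x)$, $S=S_p(x)$, $\rho=\rho_p(x)$, $R=R_s(x)$ and $\sigma=R+S\rho$. Within distance $2h_s$ of $x$ we have $v_s\le\rho$ and $|\partial v_s|^2\le\rho R$. By \eqref{eq:lin} we also have $|a^s|\lesssim M$ and $|\partial a^s|\lesssim S$ there. Since $M^2\le S$,
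\begin{equation}\label{eq:mixed}
M|\partial v_s|\le\sqrt{S\rho R}\le\sigma .
\end{equation}

\emph{The residual.} At a site carrying an unknown,
\[
\bigl(H(U^s,V_s)v_s\bigr)(x)=V_s(x)v_s(x)+Lv_s(x)-\sum_{y\sim x}(U^s_{xy}-1)\,v_s(y).
\]
Here $Lv_s(x)=O(R)$. In the last sum we replace $v_s(y)$ by $v_s(x)$, with an error $O(\sigma)$ by \eqref{eq:mixed}. By \eqref{eq:unit},
\[
\sum_{y\sim x}(U^s_{xy}-1)=\sum_i\bigl(a_i^s(x)-a^s_i(x-h_se_i)\bigr)+O(M^2)=O(S).
\]
So $H(U^s,V_s)v_s=V_sv_s+O(\sigma_s)$. Since $V_s^2/(4d+V_s)=V_s\kappa_s$,
\begin{equation}\label{eq:res}
\|A_sv_s\|^2_{D_s^{-1}}\lesssim h_s^{d-2}\sum\bigl(V_s\kappa_sv_s^2+\sigma_s^2\bigr).
\end{equation}

\emph{The interpolation error.} Near $x$ we have
\[
a^s[x,y]=\sum_i\frac{y_i-x_i}{h_s}\,a^s_i(x)+O(S).
\]
The weights of $T$ have mean $x$, so \eqref{eq:lin2} gives $\sum_kw_k^{s+1}(x)(\Gamma_k(x)-1)=O(S)$. Moreover $\Gamma_k(x)-1=O(M)$, and $v_{s+1}(k)-v_s(x)$ is bounded by a constant times the nearby values of $|\partial v_s|$. Together with \eqref{eq:mixed}, this yields
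\[
\sum_kw_k^{s+1}(x)\Gamma_k(x)v_{s+1}(k)=Tv_s(x)+O(\sigma)=v_s(x)+O(\sigma).
\]
Thus $v_s-P_sv_{s+1}=\kappa_sv_s+\chi_sO(\sigma_s)$. Since $(4d+V_s)\kappa_s^2=V_s\kappa_s$ and $(4d+V_s)\chi_s^2\le4d$, the quantity $\|v_s-P_sv_{s+1}\|_{D_s}^2$ obeys the same bound as \eqref{eq:res}.

By \eqref{eq:sigma} and Proposition \ref{prop:pot}, the sum over $s$ in \eqref{eq:crit} is $O(\cE)$.

\emph{The coarsest level.} Let $p=p(J)$. By \eqref{eq:lin},
\[
\|v_J\|_{A_J}^2\lesssim h_J^{d-2}\sum\bigl(|\partial v_J|^2+V_Jv_J^2\bigr)+h_p^{d-2}\sum M_p^2\rho_p^2 .
\]
This is $O(\cE)$ by Lemma \ref{lem:mod}(a) and Propositions \ref{prop:field} and \ref{prop:pot}.
\end{proof}

\section{DCT-III boundary conditions and banded matrices}\label{sec:dct}

Let $\Omega_m=\{0,\dots,m-1\}^d$. For links and a finite nonnegative potential on $\Omega_m$, let $H_m(U,V)$ be defined like $H(U,V)$, using only the edges inside $\Omega_m$. Then $H_m(1,0)$ is the $d$-level DCT-III matrix generated by $\sum_j(2-2\cos\omega_j)$.

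Let $F_m:\Z^d\to\Omega_m$ be the folding map. In each coordinate it has period $2m$, fixes $0,\dots,m-1$, and takes the same value at $j$ and $-1-j$. Extend vectors and data by
\[
Xu=u\circ F_m,\qquad\widetilde V=V\circ F_m,\qquad\widetilde U_{xy}=U_{F_m(x)F_m(y)},
\]
with the convention $U_{zz}=1$.

\begin{cor}\label{cor:dct}
Let $m$ be a power of two and $A=H_m(U,V)$, with links in $\{\pm1\}$, $U(1)$ or $SU(2)$. Let $B_0$ be the V-cycle operator for $\widetilde A=H(\widetilde U,\widetilde V)$ on the grid of period $2m$, and put $B=2^{-d}X^*B_0X$. Then the iteration $x\leftarrow x+B(b-Ax)$ is optimal, and $\|I-BA\|_A\le1-\delta_d$.
\end{cor}

\begin{proof}
We have $\widetilde AX=XA$ and $X^*X=2^dI$. So \eqref{eq:main}, applied to $Xu$, gives
\[
\delta_d\|u\|_A^2\le\langle Au,BAu\rangle\le\|u\|_A^2 .\qedhere
\]
\end{proof}

Used as a preconditioner, the same cycle handles every size and wider stencils with arbitrary phases.

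\begin{cor}\label{cor:band}
Let $m\ge1$, and let $A$ be a complex Hermitian matrix indexed by $\Omega_m$, with $A_{xx}\ge\sum_{y\ne x}|A_{xy}|$ for all $x$. Suppose that $A_{xy}=0$ when $|x-y|_\infty>r$, that $|A_{xy}|\le K$ for $x\ne y$, and that $|A_{xy}|\ge1$ for nearest neighbours. Then a consistent system with matrix $A$ can be solved to relative error $\varepsilon\le1/2$ in the energy norm, deterministically, in $O(m^d\log(1/\varepsilon))$ operations including the setup. The constant depends only on $d$, $r$ and $K$.
\end{cor}

\begin{proof}
For the nonzero off-diagonal entries put $Y_{xy}=-A_{xy}/|A_{xy}|$. Then
\[
\langle u,Au\rangle=\sum_{\{x,y\}}|A_{xy}|\,|u(x)-Y_{xy}u(y)|^2+\sum_xV'(x)|u(x)|^2
\]
with $V'\ge0$. Let $U$ be the restriction of $Y$ to nearest neighbours, and put
\[
V(y)=V'(y)+\sum_{x\ne y}|A_{xy}|\,\bigl|Y_{xy}-U[x,y]\bigr|^2 .
\]
The numbers $|u(x)-Y_{xy}u(y)|$ and $|Y_{xy}-U[x,y]|\,|u(y)|$ differ by at most $|u(x)-U[x,y]u(y)|$. That quantity is bounded by the sum of $|u(z)-U_{zz'}u(z')|$ over the at most $dr$ edges of $[x,y]$. So $A$ and $H=H_m(U,V)$ are spectrally equivalent, with constants depending only on $d$, $r$ and $K$.

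Choose a power of two $m'\in[m,2m)$, and let $H'=H_{m'}(\widetilde U,\widetilde V)$. Restriction from $\Omega_{m'}$ to $\Omega_m$ does not increase the energy. It has a right inverse, extension by $F_m$, that multiplies the energy by at most $2^d$. By duality, extension by zero changes the squared dual norm of a residual by a factor between $2^{-d}$ and $1$; this is the fictitious space argument of \cite{Ne}. We extend the residual by zero, apply the operator $B$ of Corollary \ref{cor:dct} for $H'$, and restrict. This preconditions $A$ with a bounded condition number at cost $O(m^d)$, and the conjugate gradient method gives the claim.
\end{proof}

\section{Computational costs and conclusions}\label{sec:cost}

We count exact arithmetic operations, comparisons and square roots. A link of level $s+1$, a value $\Gamma_k(x)$ and a value $\mu_i(k)$ each depend on $O(1)$ links of level $p(s)$, because $s+1-p(s)\le\ell$. A value of $V_{s+1}$ needs in addition $O(1)$ values of $V_s$. So level $s+1$ is formed in $O(m^d2^{-sd})$ operations. The matrix $A_s$ has at most $2d+1$ entries per row, and $P_s$ has at most $2^d$. For $m=2^J$ the coarsest system has a single unknown. Summing the geometric series, the setup, the storage and one V-cycle are all $O(m^d)$, as stated in Theorem \ref{thm:main}.

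Thus a class of matrices closed under coarsening, and a V-cycle that is optimal on it, still exist when the location of a second order zero varies arbitrarily over the grid. The result is asymptotic. The value of $\ell$ in \eqref{eq:g} makes $1/\delta_d$ and the setup constant very large, and we make no claim about practical performance.

Three questions remain open. First, $\ell$ is needed only in the large field case of Lemma \ref{lem:bellman}, and we do not know whether $\ell=1$ suffices. Second, the proof uses the fact that a link which almost fixes one vector is close to the identity. This fails for $SU(3)$, where some components of a vector may have small energy while others do not. Third, we have not treated zeros of higher order, Dirac operators, or negative shifts of the potential.

\end{document}
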